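# FedBlame: An Interaction Analysis Framework for Tracing Omniscient Byzantine Colluders in Noisy Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether Byzantine colluders who harm a federated model can be named, whatever their strategy. We consider $T$ rounds in which $K$ updates are clipped to norm 1, summed, and released with Gaussian noise of standard deviation $\tau$. A fixed group of at most $q$ colluders sees the benign updates before choosing its own. Harm is any prespecified event that has probability at most $\varepsilon$ without an attack, and the model and dimension are arbitrary. We assume that benign updates are independent given the released history, and that the detector can simulate attack-free training.

Preventing harm by noise alone takes $\tau$ of order $q\sqrt T$. We show that tracing it takes far less. If $\tau\gtrsim q(\sqrt k\,T^{1/(2k+2)}+\sqrt{\log(KT/\varepsilon)})$, our detector FedBlame lists at most $k$ clients. The probability that harm occurs and the list contains no colluder is at most $3\varepsilon^{2/5}$. The exponent of $T$ is optimal for every fixed $k$. In stated parameter ranges, the dependence on $q$ is optimal for one suspect and for logarithmically many, and is within $\sqrt q$ in between. For identically distributed clients with a benign majority, the server needs no data of its own.

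## 1 Introduction

Federated learning (FL) [1] trains one model from the updates of many clients, any of whom may be Byzantine [2]. The hardest case is a group of *colluders* who see the benign updates before choosing their own. Gu, Fan, Tang and Yang [3] proposed to detect colluders from a similarity graph accumulated during training. Their method, FedCut, rests on the idea that coordination leaves a trace that grows with time.

The guarantee for FedCut assumes that each malicious update is either within the benign radius or very far outside it. An attacker need not comply. This leaves the underlying question open: *if colluders have harmed the model, can one of them be named, whatever strategy they used?*

There are two obstacles. First, colluders can frame benign clients. A client who copies an update is indistinguishable from the client it copies, so the best possible verdict may be a *list* with a guilty member. Second, harm can accumulate from dependencies that are invisible in every single client, and in every pair of clients.

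We answer the question for clipped averaging with Gaussian noise, given a simulator of attack-free training. Our framework, FedBlame, has three ingredients. It measures how each round changes the probability of eventual harm (Sect. 5.1). It attributes this change to interactions among sets of clients (Sect. 5.2). It then selects a set by a rule under which framing a benign set makes some guilty set score higher (Sect. 5.3). Our contributions are as follows.

- We prove that rare harm is traced to $k$ suspects once the noise is of order $q\sqrt k\,T^{1/(2k+2)}$, plus a logarithmic term (Theorem 2). With $\lceil\ln T\rceil$ suspects, noise of order $q\sqrt{\log(KT/\varepsilon)}$ suffices. No convexity, smoothness or separation of malicious updates is assumed.
- We give attacks that defeat every detector at lower noise (Theorem 1). They show that each exponent $1/(2k+2)$ is optimal. For a single suspect, a mimic attack is extremal up to a constant factor, in the range of Corollary 1.
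- We show that neither the similarity graph nor the full training log suffices without a simulator (Propositions 1 and 2). When the clients are identically distributed and mostly benign, they can run the simulation themselves (Corollary 2).

**Table 1.** Order of the noise $\tau$ needed for each goal. Dependence on $\varepsilon$ is suppressed. Corollary 1 gives the parameter ranges for the last three rows.

| Goal | Sufficient | Necessary | Attack |
|---|---|---|---|
| Prevent harm (known) | $q\sqrt T$ | $q\sqrt T$ | constant shift |
| One suspect | $qT^{1/4}$ | $qT^{1/4}$ | mimic |
| $k$ suspects | $q\sqrt k\,T^{1/(2k+2)}$ | $\sqrt{qk}\,T^{1/(2k+2)}$ | block parity |
| $\ln T$ or more suspects | $q\sqrt{\log K}$ | $q\sqrt{\log K}$ | crowd |

## 2 Related work

**Robust aggregation** limits the error of each aggregate [2, 4, 5] and leads to optimization guarantees [6]. History can reduce the cumulative error [7, 8]. These results control a loss, a gradient or an estimation error. They do not control an arbitrary event, such as the presence of a backdoor.

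**Detection and forensics** aim to identify the attackers. Examples are FedCut [3], FLForensics [9] and UTrace [10]. Their support is empirical, or rests on conditions on the malicious updates. We know of no earlier guarantee of this kind that covers every omniscient strategy and every rare harm.

**Certified robustness from privacy.** Clipped noisy averaging is the standard private FL algorithm [11], and group privacy limits the effect of poisoning [12, 13]. By Gaussian composition [14], rare events stay rare when $\tau\gtrsim q\sqrt T$. A constant shift shows that this order is needed. In our terms, this is the case of an empty list.

**Identifying a deviator.** The closest formulation is that of Alon, Gunby, He, Shmaya and Solan [15]. They show that a single player who departs from a prescribed random strategy and causes an unlikely outcome can be identified. We adopt their view of harm as a rare event under known strategies. Their deviator does not see the other players' current moves. By Theorem 1(d), the conclusion fails if it does and the noise is small.

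**Fraud detection in agreement protocols.** King and Saia [16] and Huang, Pettie and Zhu [17] use spectral and pairwise statistics against omniscient coalitions. The latter also penalize pairs known to contain a faulty member. Both treat one particular harm, the repeated failure of a collective coin. That a last mover controls a parity is a classical observation in coin flipping [18].

**Tools.** Following the conditional probability of an outcome is standard in coin flipping [19]. Our difference operators are those of the Hoeffding decomposition [20]. The selection rule is modelled on the choice of a dense link in sunflower arguments [21]. The martingale inequality is that of Bercu and Touati [22].

## 3 Preliminary

### 3.1 Federated Learning

There are $K$ clients and $T$ rounds. In round $t$, client $i$ uploads $g_i^t\in\mathbb R^d$ with $\|g_i^t\|\le1$, which the server enforces by clipping. The server then draws a fresh $Z_t\sim\mathcal N(0,I_d)$ and releases

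$$Y_t=S_t+\tau Z_t,\qquad S_t=\sum_{i=1}^K g_i^t .$$

The global model may be any function of the releases. We write $g^t=(g_1^t,\dots,g_K^t)$ and call $(g^t,Y_t)_{t\le T}$ the *log*.

**Assumption 1.** Each client has a reference law $P_{i,t}(\cdot\mid Y_{<t})$ on the unit ball. Given everything that happened before round $t$, the benign clients draw their updates independently from their reference laws.

The laws may differ between clients and may depend on the releases in any way. This covers non-IID data, nonconvex losses, several local steps and any server optimizer. It excludes private random state carried between rounds. We write $\mathbb P_0$ for the law of a run in which every client follows its reference law.

### 3.2 Byzantine Attack in Federated Learning

**Assumption 2.** An unknown set $C$ of at most $q$ clients is fixed before training, where $q\ge1$. In each round its members see the entire past and the current benign updates. They then upload arbitrary vectors in the unit ball, before $Z_t$ is drawn.

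**Definition 1.** A *harm* is a measurable set $H$ of sequences $(Y_1,\dots,Y_T)$, fixed in advance, with $\mathbb P_0(H)\le\varepsilon$. A *$k$-list detector* maps the log, possibly at random, to a set $\hat A$ of at most $k$ clients. Its *failure probability* under an attack is

$$\mathbb P\big(H\text{ occurs and }\hat A\cap C=\emptyset\big).$$

For example, $H$ may say that the final model has low accuracy, or that it responds to a given trigger. The colluders may know $H$ and the detector. Throughout, $k\ge1$, $0<\varepsilon\le1/3$, and

$$\Lambda=\ln\frac1\varepsilon,\qquad L=\ln\frac{8KT}{\varepsilon},\qquad T_0=\frac{T}{8\Lambda}.$$

## 4 Failure Cases Caused by Omniscient Colluders

All examples in this section have $d=1$ and identically distributed clients. A *fair sign* is a uniform element of $\{-1,1\}$. Proofs are in the Appendix.

### 4.1 What a Detector Must See

The graph of FedCut is a function of the within-round distances $\|g_i^t-g_j^t\|$. Colluders can leave the law of these distances unchanged.

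**Proposition 1.** *Let the reference laws be fair signs, and let $qT\ge24\Lambda(K+\tau^2)$. There is a harm for which every $k$-list detector that sees only within-round distances has failure probability at least $1-\varepsilon-kq/K$ under some attack.*

The full log is not enough either.

**Proposition 2.** *Let $T-1\ge8(K+\tau^2)\ln(2/\varepsilon)$ and $K^2\ge2\tau^2\ln(2/\varepsilon)$. There are a family of reference laws and one event $H$ that is a harm for each of them, with the following property. Every $k$-list detector that is not told the laws has failure probability at least $1-\varepsilon-k/K$, for some member of the family and some attack by one client.*

### 4.2 Attacks against Every Detector

From now on the detector may know the reference laws.

**Theorem 1.** *Let the reference laws be fair signs. In each case below there is a harm for which every $k$-list detector has at least the stated failure probability under some attack.*

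- **(a) Mimic.** *If $k=1$, $K\ge q+1$, $T_0\ge6^4$ and $\tau\le\frac16qT_0^{1/4}$, the bound is $\frac{1-\varepsilon}{q+1}$.*
- **(b) Block parity.** *If $K\ge(k+1)q$, $T_0\ge49^{k+1}$ and $\tau\le\frac17\sqrt{(k+1)q}\;T_0^{1/(2k+2)}$, the bound is $\frac{1-\varepsilon}{k+1}$.*
- **(c) Crowd.** *Let $m=\min\{T,\lfloor\log_2\frac K{8kq}\rfloor\}$. If $m\ge200\Lambda$ and $\tau\le q\sqrt{m/(200\Lambda)}$, the bound is $\frac34-\varepsilon$.*
- **(d) Global parity.** *If $T_0\ge1$ and $\tau\le\frac2\pi\sqrt{\ln T_0}$, the bound is $(1-\varepsilon)(1-k/K)$, with a single attacker.*

**Remark 1.** In (a) the colluders copy one victim. In (b) they enforce a parity among $k+1$ blocks, any of which could be the guilty one. In (c) they hide among benign clients who happen to send the same updates. In (d) no detector does appreciably better than guessing.

## 5 FedBlame: Interaction Analysis against Byzantine Colluders

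### 5.1 The Value of a History

For any history $y_{\le t}$, let $V_t(y_{\le t})$ be $\varepsilon$ plus the probability that an attack-free continuation of $y_{\le t}$ ends in $H$. Then $\varepsilon\le V_t\le2$ and $V_0\le2\varepsilon$, while $V_T\ge1$ on $H$.

Given the observed history $Y_{<t}$, define

$$R_t(y)=\sqrt{\frac{V_t(Y_{<t},y)}{V_{t-1}(Y_{<t})}},\qquad \phi_t(y)=\min\{R_t(y)-1,\;1\}.$$

Let $\mathbb E_t^0$ denote expectation over an attack-free release $y$ in round $t$, given $Y_{<t}$. Put

$$v_t=\mathbb E_t^0(R_t-1)^2,\qquad v=\sum_{t=1}^T v_t .$$

Since $\mathbb E_t^0R_t^2=1$, we have

$$\mathbb E_t^0R_t=1-v_t/2. \tag{1}$$

For $x=(x_1,\dots,x_K)$, let $f_t(x)=\mathbb E\,\phi_t(\sum_ix_i+\tau Z)$ with $Z\sim\mathcal N(0,I_d)$. This measures how far the updates $x$ move training towards harm.

### 5.2 A Spatial-Temporal Hypergraph

In round $t$, let $M_i$ be the operator that replaces the argument $x_i$ by a fresh draw from $P_{i,t}(\cdot\mid Y_{<t})$ and averages. Let $D_i=I-M_i$. These operators commute. For a set $A$ of clients, write $M_A=\prod_{i\in A}M_i$ and $D_A=\prod_{i\in A}D_i$.

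**Definition 2.** The *interaction hypergraph* gives each set $A$ with $1\le|A|\le k$ the weight and score

$$s_A=\sum_{t=1}^T(D_Af_t)(g^t),\qquad N(A)=\frac{(4q)^{|A|}\,|s_A|}{v+\Lambda}. \tag{2}$$

As in FedCut, evidence is accumulated over rounds. Here the weight of a set measures its joint effect on the harm.

### 5.3 FedBlame

**Algorithm 1 (FedBlame).**

*Input:* the log, $H$, $\varepsilon$, $q$, $k$, and access to the reference laws.

1. For every $A$ with $1\le|A|\le k$, obtain any number $\hat N(A)$ within $1/60$ of $N(A)$.
2. Find a set $A^*$ that maximizes $\hat N$.
3. Return $\hat A=A^*$ if $\hat N(A^*)\ge1/5$. Otherwise return $\hat A=\emptyset$.

The factor $(4q)^{|A|}$ is what prevents framing. For a nonempty benign set $A$, the quantity

$$D_AM_Cf_t=\sum_{B\subseteq C}(-1)^{|B|}D_{A\cup B}f_t$$

does not depend on the colluders' updates and has mean zero. Any drift in $s_A$ must therefore be balanced by drift in sets $A\cup B$ that contain colluders. There are at most $q^{j}$ such sets with $|B|=j$, so one of them outscores $A$. The noise limits the size of the winning set, because an interaction of order $j$ scales as $\tau^{-j}$.

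## 6 Reliability Analysis

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $H$ is a harm, and*

$$\tau\ge3600\,q\,\max\Big\{\sqrt{k+1}\,\big(1+T/\Lambda\big)^{\frac1{2k+2}},\ \sqrt L\Big\}. \tag{3}$$

*Then, under every attack, Algorithm 1 satisfies*

$$\mathbb P\big(\hat A\ne\emptyset\text{ and }\hat A\cap C=\emptyset\big)\le\varepsilon,\qquad \mathbb P\big(H\text{ occurs and }\hat A\cap C=\emptyset\big)\le3\varepsilon^{2/5}.$$

**Remark 2.** The first bound says that a wholly innocent list is rarely accused. It includes the case $C=\emptyset$. The second says that harm rarely goes untraced. Neither depends on $d$.

To compare Theorems 1 and 2, call $\tau$ *sufficient* if every dimension, choice of reference laws and harm admits a $k$-list detector with failure probability at most $3\varepsilon^{2/5}$ under all attacks. Let $\tau_k^*$ be the infimum of the sufficient values.

**Corollary 1.**

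1. *If $K\ge q+1$, $\varepsilon\le(7q+7)^{-5/2}$ and $T_0\ge\max\{6^4,L^2\}$, then $\tau_1^*\asymp q(T/\Lambda)^{1/4}$.*
2. *If $K\ge(k+1)q$, $\varepsilon\le(7k+7)^{-5/2}$ and $T_0\ge\max\{49,L/(k+1)\}^{k+1}$, then*
$$\sqrt{qk}\,(T/\Lambda)^{\frac1{2k+2}}\ \lesssim\ \tau_k^*\ \lesssim\ q\sqrt k\,(T/\Lambda)^{\frac1{2k+2}}.$$
3. *Fix $\varepsilon\le1/100$ and $\gamma\in(0,1)$. If $K$ is large enough, $\ln K\le T\le K^{1/\gamma}$, $k\ge\ln T$ and $kq\le K^{1-\gamma}$, then $\tau_k^*\asymp q\sqrt{\log K}$.*

*The constants in 1 and 2 are absolute. Those in 3 depend only on $\varepsilon$ and $\gamma$.*

**Remark 3.** Fix $q$, a small $\varepsilon$ and a large $K$, and let $T$ grow. An individual can be accused when $\tau\gg T^{1/4}$. When $T^{1/6}\ll\tau\ll T^{1/4}$, the best verdict that can be guaranteed is a pair, that is, an edge of a graph. Below $T^{1/6}$, hyperedges are unavoidable.

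The server need not know the reference laws when the clients share them.

**Corollary 2.** *In the setting of Theorem 2, suppose all clients have the same reference law and $q<K/2$. Suppose each benign client can sample from this law at any history and can test membership in $H$. Let the server publish the log, ask every client to estimate the scores, and take $\hat N(A)$ to be the median answer. Then both bounds of Theorem 2 hold with an additional $\varepsilon$, whatever the colluders answer. Each benign client uses a number of samples polynomial in $K^k$, $T$ and $1/\varepsilon$.*

Tracing also gives a defense.

**Corollary 3.** *In the setting of Theorem 2, suppose $H$ remains a harm after any set of at most $kq$ clients is removed. Whenever a run ends in $H$, expel the listed clients and train again. With probability at least $1-3(q+1)\varepsilon^{2/5}$, one of the first $q+1$ runs avoids $H$, and at most $(k-1)q$ benign clients are expelled.*

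## 7 Discussion and Conclusion

For clipped noisy averaging with a simulator, and with enough noise, harmful collusion leaves evidence regardless of the strategy. That evidence may concern a set of clients, and the noise determines how small the set can be made. Allowing logarithmically many suspects reduces the dependence of the noise on the horizon from $\sqrt T$ to $\sqrt{\log T}$.

Several limits remain:

- For intermediate $k$, our bounds differ by a factor $\sqrt q$.
- FedBlame detects departures from the reference laws. It does not detect poison already contained in those laws.
- It needs individual updates, so it does not combine directly with secure aggregation.
- Stateful benign clients and coalitions that change during training are not covered.
- The constants and the simulation cost are large, and we report no experiments.

## Appendix: Proof

### A.1 Proof of Propositions 1 and 2

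If $X$ is a sum of $q$ independent fair signs, then $\mathbb EX^2=q$ and $\mathbb EX^4\le3q^2$. Two uses of Cauchy–Schwarz give

$$\mathbb E|X|^3\le\sqrt3\,q^{3/2},\qquad \mathbb E|X|\ge\frac{(\mathbb EX^2)^2}{\mathbb E|X|^3}\ge\sqrt{q/3}. \tag{4}$$

**Proof of Proposition 1.** In each round, $q$ colluders draw fair signs and negate them all if their sum is negative. For distances, this is equivalent to negating all benign signs instead, which preserves the uniform law. So the distances have their attack-free law for every $C$. For a uniformly random $C$, the list therefore meets $C$ with probability at most $kq/K$.

Let $H=\{\sum_tY_t\ge T\sqrt{q/12}\}$. The sum has mean $0$ without the attack. By (4), it has mean at least $T\sqrt{q/3}$ with the attack. In both cases, bounded differences shows that it is sub-Gaussian with variance proxy $T(K+\tau^2)$. Hence $\mathbb P_0(H)$ and $\mathbb P(H^c)$ are at most $\exp(-qT/(24(K+\tau^2)))\le\varepsilon$. Averaging over $C$ finishes the proof. ∎

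**Proof of Proposition 2.** Let $m=T-1$, and index the family by $z\in\{-1,1\}^m$. In rounds $t\le m$, benign clients send fair signs. In round $T$ they send $1$ if $\sum_{t\le m}z_tY_t\ge m/2$, and $-1$ otherwise. Let $H=\{Y_T>0\}$. Then

$$\mathbb P_0(H)\le e^{-m/(8(K+\tau^2))}+e^{-K^2/(2\tau^2)}\le\varepsilon .$$

The attacker sends $z_t$ in rounds $t\le m$, and $1$ in round $T$. Define the *ideal log* to be the first $m$ rounds followed by a round in which everyone sends $1$. By the same two tail bounds, the real log equals the ideal one and $H$ occurs, except with probability $\varepsilon$.

For uniform $z$, the law of the ideal log does not depend on who the attacker is. A list computed from it contains a uniformly random attacker with probability at most $k/K$. Average over $z$ and the attacker. ∎

### A.2 Proof of Theorem 1

We use three observations.

*From a gain to a harm.* Suppose an attack acts independently and identically in $m$ rounds. Suppose it raises $\mathbb E\psi(Y_t)$ by at least $\mu$ in each, where $|\psi|\le1$ and $m\mu^2\ge8\Lambda$. By Hoeffding's inequality,

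$$H=\Big\{\sum_{t\le m}\big(\psi(Y_t)-\mathbb E_0\psi(Y_t)\big)\ge m\mu/2\Big\}$$

satisfies $\mathbb P_0(H)\le\varepsilon$ and $\mathbb P(H)\ge1-\varepsilon$. For $m=T$, a gain of $T_0^{-1/2}$ suffices. We take $\psi$ to be a sinusoid of frequency $\theta$, so the noise multiplies the gain by $e^{-\theta^2\tau^2/2}$.

*Ambiguity.* Suppose several coalitions produce the same law of the log, and every list misses at least a fraction $p$ of them. Then the failure probability against one of them is at least $p\,\mathbb P(H)$.

*Phases.* Let $W$ be a sum of any number of fair signs, and let $0<\theta\le1/2$. Then $W$ is symmetric, and both $\mathbb E\cos\theta W$ and $\mathbb E\cos2\theta W$ are nonnegative. Therefore

$$\mathbb E|\cos\theta W|\ge\mathbb E\cos^2\theta W\ge\tfrac12,\qquad \mathbb E(\cos\theta W)_+\ge\tfrac14. \tag{5}$$

We set $\operatorname{sign}0=1$.

**(a)** This attack adapts the mimic attack of [5]. Put $n=q+1$ and $\theta=1/\max\{\tau,n\}$. Fix a group of $n$ clients, and let $W$ be the sum of the updates outside it. The coalition is the group minus one victim. The colluders copy the victim if $\cos\theta W>0$, and send fair signs otherwise.

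The law of the log does not depend on the victim. A list of size at most one misses at least one of these $n$ coalitions.

Take $\psi(y)=-\cos\theta y$. Since $n\ge2$ and $n\theta\le1$,

$$\cos^n\theta\ge1-\tfrac14n^2\theta^2,\qquad \cos n\theta\le1-\tfrac{11}{24}n^2\theta^2 .$$

The group's sum is symmetric given $W$. By (5), the gain is

$$e^{-\theta^2\tau^2/2}\;\mathbb E(\cos\theta W)_+\;(\cos^n\theta-\cos n\theta)\ \ge\ \tfrac5{96}e^{-1/2}n^2\theta^2\ \ge\ (n\theta/6)^2 .$$

The hypotheses give $1/\theta\le nT_0^{1/4}/6$, so the gain is at least $T_0^{-1/2}$.

**(b)** Put $n=k+1$, $\tau_1=\max\{\tau,\sqrt{nq}\}$ and $\theta=\sqrt n/(2\tau_1)$. Then $\theta^2q\le1/4$.

Fix $n$ disjoint blocks of $q$ clients. Let $X_l$ be the sum in block $l$, and let $\sigma_l$ be its majority sign, with ties broken by the block's first member. Let $W$ be the sum outside the blocks, and let $b=\operatorname{sign}\cos\theta W$.

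The coalition is one block. It draws fair signs and negates them all if this is needed to make $\prod_l\sigma_l=b$. Whichever block colludes, the updates have density $1+b\prod_l\sigma_l$ relative to the uniform law. Every list of size at most $k$ misses a block.

By symmetry, $\mathbb E[be^{\mathrm i\theta W}]=\mathbb E|\cos\theta W|$ and $\mathbb E[\sigma_le^{\mathrm i\theta X_l}]=\mathrm i\,\mathbb E\sin\theta|X_l|$. By (4),

$$\mathbb E\sin\theta|X_l|\ge\theta\sqrt q\,\Big(\frac1{\sqrt3}-\frac{\sqrt3}{24}\Big)\ge\frac{\theta\sqrt q}2 .$$

For $\psi(y)=\cos(\theta y-n\pi/2)$, the gain is therefore at least

$$\frac12e^{-n/8}\Big(\frac{\sqrt{nq}}{4\tau_1}\Big)^n\ge\Big(\frac{\sqrt{nq}}{7\tau_1}\Big)^n\ge T_0^{-1/2}.$$

The first inequality uses $n\ge2$. The second uses $\tau_1\le\frac17\sqrt{nq}\,T_0^{1/(2n)}$, which follows from the hypotheses.

**(c)** Put $\tau_1=\max\{\tau,q\}$ and $\theta=1/(2\tau_1)$. In each round $t\le m$, all $q$ colluders send $b_t=\operatorname{sign}\cos\theta W_t$, where $W_t$ is the benign sum. Afterwards they send fair signs. We have

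$$\sin\theta(W_t+qb_t)=\sin\theta W_t\,\cos\theta q+|\cos\theta W_t|\,\sin\theta q .$$

For $\psi(y)=\sin\theta y$, the gain is thus at least $\frac12e^{-1/8}\sin\theta q\ge q/(5\tau_1)$. The hypotheses give $m(q/(5\tau_1))^2\ge8\Lambda$.

Choose $C$ uniformly among the sets of size $q$, and reveal $(b_t)$ to the detector. Let $G$ be the set of clients who sent $b_t$ in every round $t\le m$. All $q$-subsets of $G$ have the same likelihood, because $W_t=S_t-qb_t$ is the same for each. So $C$ is conditionally uniform among them.

Now $|G|=q+\mathrm{Bin}(K-q,2^{-m})$, and $\mathbb E[1/(1+\mathrm{Bin}(n,p))]\le1/((n+1)p)$. The list therefore meets $C$ with probability at most

$$\mathbb E\frac{kq}{|G|}\le\frac{kq\,2^m}{K-q+1}\le\frac14 .$$

**(d)** The attacker chooses its sign so that $\prod_jg_j^t=1$. The law of the log is the same for all $K$ choices of attacker. Since $e^{\mathrm i\pi S_t/2}=\mathrm i^K\prod_jg_j^t$, the function $\psi(y)=\cos(\pi(y-K)/2)$ has gain $e^{-\pi^2\tau^2/8}\ge T_0^{-1/2}$. ∎

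### A.3 Proof of Theorem 2

Fix an attack. Let $\mathbb E_{t-1}$ denote conditional expectation under this attack, given everything before round $t$. Put

$$\eta=\tfrac1{60},\qquad w=4q,\qquad \Gamma=v+\Lambda,\qquad b_j=\Big(\frac{15\sqrt j}\tau\Big)^j,\qquad \beta=e^{-\tau^2/(32q^2)}.$$

Condition (3) gives $\tau\ge4\max\{q,\sqrt{k+1}\}$ and $\beta\le(\varepsilon/(8KT))^2$. It also gives

$$w^{k+1}b_{k+1}\le\eta\sqrt{\Lambda/T},\qquad w^jb_j\sqrt{jL}\le\eta\quad(1\le j\le k). \tag{6}$$

For the second inequality, write the left side as $j\,(60q\sqrt L/\tau)\,(60q\sqrt j/\tau)^{j-1}\le j\eta^j$.

**Lemma 1 (one round).** *If $u:\mathbb R^d\to[0,u_{\max}]$ is determined before round $t$, then*

$$\mathbb E_{t-1}u(Y_t)\le2\,\mathbb E_t^0u+\beta u_{\max}.$$

*Proof.* Let $S'$ be the sum obtained by replacing the colluders' updates with fresh reference draws. Then $S'+\tau Z$ is an attack-free release. Also $\Delta=(S_t-S')/\tau$ satisfies $\|\Delta\|\le2q/\tau\le1/2$.

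Condition on $S_t$ and $S'$. At the point $S_t+\tau Z$, the density of $\mathcal N(S_t,\tau^2I)$ relative to $\mathcal N(S',\tau^2I)$ equals $\exp(\langle\Delta,Z\rangle+\|\Delta\|^2/2)$. It exceeds $2$ only if $\langle\Delta,Z\rangle>1/2$, which has probability at most $\beta$. Split the expectation according to whether the density exceeds $2$. ∎

Define $a_t\in[0,1]$ by $a_t^2=\mathbb E_Z\,\phi_t(S_t+\tau Z)^2$. Since $\phi_t^2\le(R_t-1)^2$, Lemma 1 gives

$$\sum_t\mathbb E_{t-1}a_t^2\le2v+T\beta\le2v+\Lambda. \tag{7}$$

**Lemma 2 (decay of interactions).** *Let $A$ and $B$ be disjoint, with $1\le|A|=j\le k+1$ and $|B|\le q$. Then $|(D_AM_Bf_t)(g^t)|\le a_tb_j$.*

*Proof.* Let $U(s)=\mathbb E\,\phi_t(s+\tau Z)$. For real $h$,

$$U(S_t+\tau h)=\mathbb E_Z\Big[\phi_t(S_t+\tau Z)\,\exp\Big(\sum_lh_lZ_l-\tfrac12\sum_lh_l^2\Big)\Big].$$

The right side is an entire function of $h\in\mathbb C^d$. By Cauchy–Schwarz its modulus is at most $a_te^{\|h\|^2/2}$, where $\|h\|$ is the Hermitian norm.

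Let $h_0$ be real with $\|h_0\|\le\sqrt j$, and let $u$ be a real unit vector. Cauchy's estimate on the circle $\{h_0+\zeta u:|\zeta|=\sqrt j\}$ gives

$$\tau^j\,\big|\nabla^jU(S_t+\tau h_0)[u,\dots,u]\big|\le j!\,j^{-j/2}e^{2j}a_t .$$

By polarization, the norm of a symmetric $j$-linear form is at most $j^j/j!$ times its supremum on the diagonal. Hence

$$\|\nabla^jU(s)\|\le a_t\,(e^2\sqrt j/\tau)^j\qquad\text{whenever }\|s-S_t\|\le\tau\sqrt j .$$

Let $u_i$ be a fresh reference draw for client $i$ minus $g_i^t$, so that $\|u_i\|\le2$. Then $(D_AM_Bf_t)(g^t)$ is the expectation of

$$\sum_{J\subseteq A}(-1)^{|J|}\,U\Big(S_t+\sum_{i\in B\cup J}u_i\Big)=(-1)^j\int_{[0,1]^A}\nabla^jU\Big(S_t+\sum_{i\in B}u_i+\sum_{i\in A}r_iu_i\Big)\big[(u_i)_{i\in A}\big]\,dr .$$

All the arguments lie within $2(q+j)\le\tau\sqrt j$ of $S_t$. The claim follows because $2e^2<15$. ∎

Define the drifts

$$m_A=\sum_t\mathbb E_{t-1}(D_Af_t)(g^t)\quad(A\ne\emptyset),\qquad m_\emptyset=\sum_t\delta_t,\quad \delta_t=\mathbb E_{t-1}f_t(g^t)-\mathbb E_t^0\phi_t .$$

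Put $\mu(A)=w^{|A|}|m_A|/\Gamma$ and $\mu^*=\max_{1\le|A|\le k}\mu(A)$. These quantities depend on the attack and are used only in the analysis.

**Lemma 3 (no framing).** *For every $A$ with $A\cap C=\emptyset$ and $|A|\le k$, including $A=\emptyset$,*

$$\mu(A)\le0.29\,\mu^*+\eta .$$

*Proof.* For nonempty $B\subseteq C$, let $C_B=\{c\in C:c>\max B\}$. Telescoping gives $M_C=I-\sum_{c\in C}D_cM_{C_{\{c\}}}$. Applying this identity repeatedly to the remaining factors $M_{C_B}$ gives, for every $r\ge0$,

$$M_C=\sum_{B\subseteq C,\ |B|\le r}(-1)^{|B|}D_B+(-1)^{r+1}\sum_{B\subseteq C,\ |B|=r+1}D_BM_{C_B}. \tag{8}$$

The function $D_AM_Cf_t$ depends only on the benign updates. By Assumption 1, its conditional mean is obtained by applying $M_i$ for every benign $i$. For $A\ne\emptyset$ this mean is $0$, because $M_iD_i=0$. For $A=\emptyset$ it is $\mathbb E_t^0\phi_t$.

Let $j=|A|$. Apply (8) with $r=k-j$ to $D_Af_t$, take conditional means, and sum over $t$. The last sum in (8) has at most $q^{k+1-j}$ terms, each covered by Lemma 2 with order $k+1$. For both empty and nonempty $A$, we obtain

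$$|m_A|\le\sum_{\emptyset\ne B\subseteq C,\ |B|\le k-j}|m_{A\cup B}|+q^{k+1-j}\,b_{k+1}\sum_t\mathbb E_{t-1}a_t .$$

Multiply by $w^j/\Gamma$. The first term becomes at most

$$\mu^*\sum_{\emptyset\ne B\subseteq C}w^{-|B|}\le\big((1+1/w)^q-1\big)\mu^*\le(e^{1/4}-1)\mu^*\le0.29\,\mu^* .$$

By Cauchy–Schwarz, (6) and (7), the second becomes at most

$$\frac{\eta\sqrt{\Lambda/T}\,\sqrt{T(2v+\Lambda)}}{\Gamma}=\eta\,\frac{\sqrt{\Lambda(2v+\Lambda)}}{v+\Lambda}\le\eta. \qquad∎$$

**Lemma 4 (concentration).** *With probability at least $1-\varepsilon$, $|N(A)-\mu(A)|\le4\eta$ for all $A$ with $1\le|A|\le k$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_t(a_t^2-2\mathbb E_{t-1}a_t^2)$ is a supermartingale. By Markov's inequality and (7), except with probability $\varepsilon/2$,

$$Q:=\sum_t\big(a_t^2+\mathbb E_{t-1}a_t^2\big)\le3(2v+\Lambda)+\ln(2/\varepsilon)\le6\Gamma .$$

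Fix $A$ of size $j$, and put $X_t=(D_Af_t)(g^t)/b_j$. Lemma 2 gives $|X_t|\le a_t$. For every real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Therefore, for every real $\lambda$,

$$\exp\Big(\lambda\sum_t(X_t-\mathbb E_{t-1}X_t)-\frac{\lambda^2}2\sum_t\big(X_t^2+\mathbb E_{t-1}X_t^2\big)\Big)$$

is a supermartingale, as in [22]. Take $\lambda=\pm\sqrt{jL}$. Except with probability $2e^{-jL}$,

$$|s_A-m_A|\le b_j\sqrt{jL}\,(Q/2+1).$$

Summed over all $A$, the exceptional probabilities are at most $\sum_{j\ge1}2K^je^{-jL}\le\varepsilon/2$. Outside all these events, $Q/2+1\le4\Gamma$. Then (6) gives $w^j|s_A-m_A|\le4\eta\Gamma$. ∎

**Lemma 5 (harm requires drift).** $\mathbb P(H\text{ occurs and }m_\emptyset\le\Gamma/10)\le1.5\,\varepsilon^{2/5}$.

*Proof.* Write $R_t=1+\phi_t+\rho_t$ with $\rho_t=(R_t-2)_+$. Then $\rho_t\le\sqrt{2/\varepsilon}$. Also $\rho_t\le(R_t-1)^2/4$, so $\mathbb E_t^0\rho_t\le v_t/4$.

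Since $Z_t$ is drawn after the updates, $\mathbb E_{t-1}\phi_t(Y_t)=\mathbb E_t^0\phi_t+\delta_t$. Applying Lemma 1 to $\rho_t$ and then using (1),

$$\mathbb E_{t-1}R_t(Y_t)\le\mathbb E_t^0R_t+\delta_t+\mathbb E_t^0\rho_t+\beta\sqrt{2/\varepsilon}\le1+\xi_t,$$

where $\xi_t=\delta_t-v_t/4+\beta\sqrt{2/\varepsilon}$ is determined before round $t$. Hence

$$\Xi=\prod_tR_t(Y_t)e^{-\xi_t}=\sqrt{V_T/V_0}\;e^{-\sum_t\xi_t}$$

has mean at most $1$.

On the event in the lemma, $V_T/V_0\ge1/(2\varepsilon)$ and

$$\sum_t\xi_t\le\frac{v+\Lambda}{10}-\frac v4+T\beta\sqrt{2/\varepsilon}\le\frac\Lambda{10}+0.03 .$$

Markov's inequality bounds the probability of this event by $\sqrt2\,e^{0.03}\varepsilon^{2/5}\le1.5\,\varepsilon^{2/5}$. ∎

**Proof of Theorem 2.** Work on the event of Lemma 4. There $|\hat N(A)-\mu(A)|\le5\eta$ for all $A$, however the approximations were chosen. In particular, $\mu^*\le\hat N(A^*)+5\eta$.

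Suppose $A^*\cap C=\emptyset$. Lemma 3 gives

$$\hat N(A^*)\le0.29\big(\hat N(A^*)+5\eta\big)+6\eta .$$

So $\hat N(A^*)<11\eta<1/5$, and the algorithm returns $\emptyset$. On this event, every nonempty output therefore contains a colluder. This proves the first bound.

Suppose the algorithm returns $\emptyset$. Then $\mu^*\le17\eta$. Lemma 3 with $A=\emptyset$ gives $|m_\emptyset|\le6\eta\Gamma=\Gamma/10$. By Lemmas 4 and 5, the failure probability is at most $\varepsilon+1.5\,\varepsilon^{2/5}\le3\varepsilon^{2/5}$. ∎

### A.4 Proof of the Corollaries

**Proof of Corollary 1.** In parts 1 and 2, the condition on $T_0$ makes the first term of (3) the larger one, and $1+T/\Lambda\asymp T/\Lambda$. This gives the upper bounds. The condition on $\varepsilon$ makes $3\varepsilon^{2/5}$ smaller than the failure probability in Theorem 1(a) and 1(b), respectively. This gives the lower bounds.

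For part 3, apply Theorem 2 with list size $\lceil\ln T\rceil\le k$. The right side of (3) is then $O(q\sqrt{\log K})$. Conversely, Theorem 1(c) applies with $m\asymp\log K$ when $K$ is large, and $\frac34-\varepsilon>3\varepsilon^{2/5}$. ∎

**Proof of Corollary 2.** Fix the log. We have $|s_A|\le2^kT$ and $v+\Lambda\ge1$. It therefore suffices to estimate every $s_A$ and $v$ within $\eta/(w^k(1+2^kT))$, using a nonnegative estimate of $v$.

Each $s_A$ is a signed sum of at most $2^kT$ expectations of the functions $\phi_t$. By (1), $v=\sum_t(2-2\mathbb E_t^0R_t)$. Each expectation is over a random point that a benign client can sample, because every reference law equals its own. Each integrand is bounded by $\sqrt{2/\varepsilon}$. It is also a function of $(V_t,V_{t-1})\in[\varepsilon,2]^2$ whose Lipschitz constant is polynomial in $1/\varepsilon$.

At any history, $V_t-\varepsilon$ is the mean of the indicator of $H$ in a simulated continuation, which uses at most $KT$ samples. Apply Hoeffding's inequality to the outer averages and to the estimates of $V$ at the sampled points. A union bound over sets and benign clients shows that polynomially many samples put every benign answer within $\eta$ of $N(A)$, except with probability $\varepsilon$.

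More than half of the answers are benign, so each median is also within $\eta$. Theorem 2 then applies. ∎

**Proof of Corollary 3.** Apply Theorem 2 to each of the first $q+1$ runs, conditionally on the earlier ones. At most $kq$ clients have been removed before any of these runs, and (3) persists when $K$ decreases.

Except with probability $3(q+1)\varepsilon^{2/5}$, every harmful run expels at least one colluder and at most $k-1$ benign clients. There can be at most $q$ such runs. ∎
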